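# Exact Identifiability of Causal Structure with Latent Variables: Arbitrary Latent Distributions and a Complete Graphical Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independent component analysis (CICA) was recently proposed for recovering linear non-Gaussian causal graphs with latent variables and no pure children. Its guarantees are developed for one-factor clusters. We strengthen them in two ways. First, for generic coefficients, the sparsest CICA solution identifies every DAG on $m$ observed variables under up to $m-1$ confounders with an arbitrary joint distribution, and under any number of independent blocks of such confounders. No moments are required, and the bound is sharp. Second, for linear non-Gaussian models with arbitrary latent structure, we give a necessary and sufficient condition for the entire graph to be the unique sparsest explanation of the data. The condition can be checked in polynomial time, and it covers graphs whose coefficients are not identifiable.

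## 1 Introduction

Hidden variables create dependence that is easily mistaken for direct causation, and they are often of scientific interest themselves. In linear models, non-Gaussian noise helps to locate them. Many guarantees, however, rely on pure children, which excludes much of the possible structure among the measurements (Silva et al., 2006; Xie et al., 2020).

The CICA paper (Anonymous) avoids purity by seeking a linear transform whose coordinates are independent given latent variables. Its Theorem 1 reads the edges among observed variables from the sparsest such transform. Its main result, Theorem 2, asserts that the whole graph is identifiable when every latent variable has at least two children and three neighbors. Both are developed for one-factor clusters of linear non-Gaussian variables.

Other work treats more general graphs. Adams et al. (2021) characterize when the sparsest *weighted* graph is unique. Yang et al. (2022) identify the unweighted graph when all latent variables are independent roots. Dai et al. (2026) characterize distributional equivalence through moves that may pass through cyclic graphs. Two questions remain. How much of the latent model does CICA need? And exactly which latent-variable DAGs are identifiable as graphs?

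**Contributions:** (1) We prove that CICA identifies the observed graph without restrictions on the distribution of each latent block, under a sharp condition on the loadings (Theorem 1, Proposition 1). (2) We determine when the coefficients are identified as well (Theorem 2). (3) We give a complete polynomial-time criterion for identifiability of the full graph (Theorem 3). Its proof also recovers the guarantee for one-factor clusters, without the three-neighbor requirement.

## 2 Background

### 2.1 Problem Setup

Let $G$ be a DAG on $\mathbf V=\mathbf X\cup\mathbf L$, with $m$ observed variables $\mathbf X$ and latent variables $\mathbf L$. Childless latent variables are always deleted. A *linear non-Gaussian model* is

$$\mathbf V=B\mathbf V+\mathbf E,\tag{1}$$

where $B_{wv}\ne0$ exactly when $v\to w$, and the noises are independent and non-Gaussian. Constants count as Gaussian.

We work in either of two classes. The class $\mathcal G_0$, used in the CICA paper, contains the DAGs with no edge from $\mathbf X$ to $\mathbf L$. The class $\mathcal G_1$ contains all DAGs. A vertex is *eligible* if the class allows it to have latent children.

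The model is *generic* if every square submatrix of $M=I-B$ whose support contains a perfect matching is invertible. This holds for almost all coefficients, and takes the place of rank faithfulness.

**Definition 1 (Identifiability).** A *rival* is any model (1) in the class with the same law of $\mathbf X$. It may have any number of latent variables and need not be generic. The graph $G$ is *identifiable* if every rival with at most as many edges has a graph $H\cong G$, meaning that the two agree after relabeling latent variables.

This is the minimality principle of Adams et al. (2021), applied to graphs instead of coefficients.

**Notations.** Write $N(v)=\{v\}\cup\mathrm{Ch}(v)$, and extend $N$ and $\mathrm{Ch}$ to sets by unions. The function

$$\sigma(D)=|\mathrm{Ch}(D)\setminus D|=|N(D)|-|D|$$

is submodular. Let $G_{\mathbf X}$ be the graph among observed variables, and let $P(i)$ consist of $i$ and its observed parents. The relation $i\preceq j\iff P(i)\subseteq P(j)$ is a partial order. The standard basis vectors are $e_i$.

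### 2.2 Preliminaries

We use two classical theorems (see Kagan et al., 1973). By Cramér's theorem, a sum of independent variables is Gaussian only if every summand is. By Marcinkiewicz's theorem, a variable whose log characteristic function is a polynomial near zero is Gaussian. The differencing argument of Kagan et al. (1973) then gives the following.

**Lemma 1.** *Suppose $a\xi+Y_1+\dots+Y_k$ and $Y_{k+1}+\dots+Y_n$ have the same law, and each sum has independent terms. Let $a\neq0$ be a vector, $\xi$ a non-Gaussian scalar, and $Y_s$ a random vector in a subspace $F_s$. Then $a\in F_s$ for some $s$.*

All proofs are in Appendix A.

## 3 Method

We begin with an example (§3.1), extend CICA (§3.2), and identify the observed graph (§3.3). We then treat the full graph (§3.4) and specialize to one-factor models (§3.5).

### 3.1 Motivation: counting neighbors is not enough

**Example 1.** Let $L_1$ be a root, $L_2=L_1+E$ and $X_1=L_2+E_1$. Let

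$$X_j=\lambda_jL_{r(j)}+b_jX_1+E_j\quad(2\le j\le5),\qquad r(2)=r(3)=1,\quad r(4)=r(5)=2.$$

Put $L_r'=X_1-L_r$. Then

$$L_2'=E_1,\quad L_1'=L_2'+E,\quad X_1=L_1'+L_1,\quad X_j=-\lambda_jL'_{r(j)}+(b_j+\lambda_j)X_1+E_j.$$

This is a second model, in which $L_1$ serves as the noise of $X_1$. The latent edge is reversed and $X_1$ has changed cluster.

Both graphs lie in $\mathcal G_0$ and have ten edges. Every variable has at most one latent parent, and every latent variable has at least two children and three neighbors. The change of coefficients is a linear bijection, so both models are faithful for almost all coefficients.

Theorem 2 of the CICA paper therefore needs a further restriction, such as the absence of edges between clusters. Note also that the two models agree on $G_{\mathbf X}$. We first show that this agreement holds far beyond model (1).

### 3.2 CICA with Arbitrary Latent Distributions

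Consider

$$\mathbf X=B_{\mathbf X}\mathbf X+\mathbf Y,\tag{2}$$

where $B_{\mathbf X}$ is supported on a DAG $G_{\mathbf X}$ and $\mathbf Y$ satisfies the following.

**Assumption 1 (Block confounding).** In law, $\mathbf Y=U_1+\dots+U_k+(E_1,\dots,E_m)^\top$, where all the $U_r$ and $E_i$ are jointly independent and each $E_i$ is non-Gaussian. Each $U_r$ takes values in a subspace $\mathcal U_r$ that contains no $e_i$.

For a block $U_r=\Lambda\mathbf L$, the subspace condition holds when deleting any one row of $\Lambda$ preserves its rank. This is true for almost every $m\times p$ matrix with $p\le m-1$. The law of $\mathbf L$ is unrestricted: it can be Gaussian, discrete, heavy-tailed, or generated by nonlinear mechanisms.

Every model (1) in $\mathcal G_0$ is a special case. Take one block for each latent noise, and absorb blocks along $e_i$ into $E_i$.

**Definition 2 (Block CICA).** An invertible matrix $W$ is a *CICA solution* of $\mathbf X$ if $W\mathbf X$ satisfies Assumption 1 for some number of blocks and some subspaces.

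The coordinates of $W\mathbf X$ are then independent given the blocks. We do not require the latent dimension to be known or minimal.

**Lemma 2 (Finite indeterminacy).** *Every random vector has finitely many CICA solutions, up to row permutation and scaling.*

### 3.3 Identifiability of the Observed Structure

**Theorem 1.** *Fix any DAG $G_{\mathbf X}$ and any law of $\mathbf Y$ satisfying Assumption 1. For all edge coefficients outside a finite union of hyperplanes:*

1. *After a row permutation, the support of every CICA solution of $\mathbf X$ contains that of $I-B_{\mathbf X}$.*
2. *Every sparsest solution has a unique row permutation with nonzero diagonal, and its off-diagonal support is then $G_{\mathbf X}$.*
3. *The DAG of every model (2) satisfying Assumption 1 with the same law of $\mathbf X$ contains $G_{\mathbf X}$.*

A block confined to one coordinate axis is just private noise. Every other violation of the subspace condition permits failure.

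**Proposition 1 (Sharpness).** *Let $\mathcal U$ be a subspace of dimension at least two that contains some $e_i$. There are a DAG and a law of $U$ on $\mathcal U$, with all moments finite, with the following property. For all coefficients and private noises, the law of $\mathbf X$ is also generated by a proper subgraph, with non-Gaussian private noises and one block in $\mathcal U$.*

Taking $\mathcal U=\mathbb R^m$ shows that the bound $p\le m-1$ cannot be raised.

**Condition 1.** No $\mathcal U_r$ contains a nonzero vector whose support has a $\preceq$-least element.

**Theorem 2.** *Fix $G_{\mathbf X}$ and subspaces $\mathcal U_r$ containing no $e_i$. Condition 1 holds if and only if, for all laws of the blocks and private noises, and almost all coefficients, $I-B_{\mathbf X}$ is the unique sparsest CICA solution up to row permutation and scaling.*

For one factor loading on all variables, Condition 1 says that no observed variable is a parent of all the others. This is the condition in Lemma 9 of the CICA paper.

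### 3.4 Identifiability of the Full Causal Structure

We return to model (1), in either class.

**Definition 3 (Screening and flips).** A vertex $v$ *screens* a latent variable $l\notin N(v)$ if every directed path from $l$ to $\mathbf X$ meets $N(v)$. Let $S(v)$ consist of $v$ and the variables it screens.

Suppose $l\to v$ and $v$ screens $l$. The *flip* at this edge interchanges $l$ and $v$ in the child set of every vertex $u$ with $l\notin S(u)$. It is *legal* if the result is a DAG in the class.

**Condition 2.**

- (i) Every latent variable has at least two children.
- (ii) If $v\in D\subseteq\mathbf L\cup\{v\}$ and $D$ contains a child of $v$, then $\sigma(D)>|\mathrm{Ch}(v)|$.
- (iii) No latent $l$ and eligible $v\ne l$ satisfy $\mathrm{Ch}(l)\subseteq\mathrm{Ch}(v)$.
- (iv) Every legal flip produces a graph isomorphic to $G$.

Part (ii) restates the bottleneck condition of Adams et al. (2021). Each part excludes one local modification of $G$. The difficulty is to show that this also excludes rivals that differ from $G$ in many places at once.

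The next three lemmas assume (i)–(iii). Put $R(v)=S(v)\cup\mathrm{Ch}(v)$.

**Lemma 3.** *We have $N(S(v))=R(v)$. If $v\in D\subseteq\mathbf L\cup\{v\}$, then $\sigma(D)\ge|\mathrm{Ch}(v)|$, and equality forces $D\subseteq S(v)$. The relation $l\le v\iff l\in S(v)$ is a partial order, and $l\le v$ implies $R(l)\subseteq R(v)$.*

An *assignment* is a permutation $\pi$ of $\mathbf V$ with $\pi(v)\in R(v)$ for all $v$. It records which original noise drives each variable of a rival. Define a directed graph $G_\pi$ by

$$\mathrm{Ch}_\pi(v)=\pi^{-1}(R(v))\setminus S(v).$$

Then $G_{\rm id}=G$, and every $G_\pi$ has the same out-degrees as $G$. Call $\pi$ *legal* if $G_\pi$ is a DAG in the class.

**Lemma 4.** *In a generic model, every rival graph $H$ has at least as many edges as $G$. If the numbers are equal, then after relabeling there is a legal assignment $\pi$ such that $H=G_\pi$ whenever $G_\pi$ satisfies (iii) or $H$ satisfies (ii).*

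**Lemma 5.** *Every legal assignment can be reached from the identity through legal assignments by exchanging two values at a time.*

**Theorem 3 (Main result).** *In either class, the graph of a generic model (1) is identifiable if and only if Condition 2 holds. The condition can be checked in time polynomial in $|\mathbf V|$.*

**Example 2.** Take $L_1\to L_2,X_1,X_4,X_5$, together with $L_2\to X_1,X_2,X_3$ and $X_1\to X_2,X_3$. Parts (i)–(iii) hold. The only flip is at $L_2\to X_1$, and it changes nothing. So this graph is identifiable. It has a variable with two latent parents and a latent variable that is not a root, and it violates the conditions of Adams et al. (2021).

### 3.5 Connection with One-Factor Models

We work in $\mathcal G_0$ and treat two natural meanings of "one-factor".

Call $G$ *clustered* if it has a spanning rooted forest whose internal vertices are exactly the latent variables, each with at least two forest children, and every other edge joins siblings. Roots count as siblings. This formalizes the hierarchy that the recursive CICA algorithm processes.

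**Corollary 1.** *Two generic clustered models with the same law of $\mathbf X$ have isomorphic graphs. A generic clustered graph is identifiable among all of $\mathcal G_0$ exactly when no screened latent variable has a parent.*

For a latent $l$, let $O(l)$ be the set of observed variables reachable from $l$ by paths with latent interior.

**Corollary 2.** *In a generic model, suppose every variable has at most one latent parent and every latent variable has at least two children. Let $G_{\mathbf X}$ be arbitrary. Then $G$ is identifiable exactly when no non-root latent $l$ has an observed child that is $\preceq$-least in $O(l)$.*

In Example 1, the obstruction is the child $X_1$ of $L_2$.

## 4 Conclusion

Sparsest CICA recovers the observed graph under arbitrary latent distributions, up to the largest possible confounding dimension. When the latent variables are also linear and non-Gaussian, Condition 2 decides whether the whole graph is identifiable. These are population results for generic coefficients. We do not provide a finite-sample estimator.

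## A Proofs

### A.1 Proof of Lemma 1

Suppose $a$ lies in no $F_s$. Choose $h_s\perp F_s$ with $a^\top h_s=1$. Near zero, the log characteristic function $\psi$ of $\xi$ satisfies $\psi(a^\top t)=\sum_sf_s(t)$, where $f_s$ is invariant under small translations along $h_s$.

Take successive differences with steps $\delta h_1,\dots,\delta h_n$. The right side vanishes, so $\Delta_\delta^n\psi=0$ near zero for all small $\delta$. A continuous function with this property is a polynomial near zero, by Fréchet's theorem. Hence $\xi$ is Gaussian, a contradiction. ∎

### A.2 Proof of Lemma 2

A solution $W$ gives a representation $\mathbf X=\sum_ia_iE_i+\sum_rW^{-1}U_r$ in law, where the $a_i$ are the columns of $W^{-1}$. Call the lines they span the *private directions* of $W$. No $a_i$ lies in $\mathcal Z=\{0\}\cup\bigcup_rW^{-1}\mathcal U_r$.

Suppose infinitely many private directions occur among all solutions. Choose representations $1,2,\dots$ so that the $s$-th has a private direction $a^{(s)}$ that is private in no earlier one. Comparing it with each earlier representation by Lemma 1 gives

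$$a^{(s)}\in(\mathcal Z_1\cap\dots\cap\mathcal Z_{s-1})\setminus\mathcal Z_s.$$

These intersections form an infinite strictly decreasing chain of real algebraic sets, contradicting Hilbert's basis theorem. So there are finitely many private directions. A solution is determined by its private directions up to row permutation and scaling. ∎

### A.3 Proof of Theorem 1

Put $W_0=I-B_{\mathbf X}$. The solutions of $\mathbf X$ are the matrices $TW_0$, where $T$ is a solution of $\mathbf Y$. By Lemma 2 there are finitely many such $T$ up to row permutation and scaling, and they do not depend on $B_{\mathbf X}$.

The entry $(TW_0)_{jk}$ is an affine function of the edge coefficients. It is not identically zero exactly when $T_{ji}\ne0$ for some $i$ with $k\in P(i)$. Outside finitely many hyperplanes, therefore,

$$\operatorname{supp}(TW_0)_{j,:}=\bigcup_{i:\,T_{ji}\ne0}P(i).\tag{3}$$

Since $T$ is invertible, its rows can be permuted to make its diagonal nonzero. Then (3) proves part 1.

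As $W_0$ is itself a solution, every sparsest solution has the support of $W_0$ up to row permutation. For a matrix with nonzero diagonal and acyclic off-diagonal support, only the identity row permutation keeps the diagonal nonzero, since any other would trace a directed cycle (Shimizu et al., 2006). This proves part 2.

For another model (2), the matrix $I-B'_{\mathbf X}$ is a solution. The same observation forces the permutation in part 1 to be the identity, which proves part 3. ∎

### A.4 Proof of Proposition 1

Choose $0\ne v\in\mathcal U$ with $v_i=0$. Take the edges $i\to j$ for $j\in\operatorname{supp}v$, with coefficient vector $b$. Let $U$ have density $f(u)\propto e^{-\|u\|}$ on $\mathcal U$. Then $\mathbf X=(I+be_i^\top)(U+\mathbf E)$.

Choose $c$ so that $b+cv$ has smaller support than $b$. Put $h=e_i+cv\in\mathcal U$, $\rho=e^{-\|h\|}/2$, and

$$g(u)=(1+\rho)\sum_{n\ge0}(-\rho)^nf(u-nh).$$

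Since $\rho^nf(u-nh)\le2^{-n}f(u)$, we have $g\ge0$. Also $g$ integrates to one, and $g(u)+\rho g(u-h)=(1+\rho)f(u)$. Thus $U$ has the law of $U_0+h\xi$, where $U_0$ has density $g$ and $\xi$ is an independent Bernoulli variable of mean $\rho/(1+\rho)$.

The matrix $J=I+cve_i^\top$ is invertible and preserves $\mathcal U$. Let $U'=J^{-1}(U_0+e_iE_i)$, and obtain $\mathbf E'$ from $\mathbf E$ by replacing $E_i$ with $\xi$. In law,

$$\mathbf X=(I+be_i^\top)J(U'+\mathbf E')=\bigl(I+(b+cv)e_i^\top\bigr)(U'+\mathbf E').\qquad∎$$

### A.5 Proof of Theorem 2

Let $\mathcal A$ be the set of matrices $T$ for which $T_{ji}\ne0$ implies $i\preceq j$. It is a unital algebra of simultaneously triangular matrices. Its invertible members therefore have nonzero diagonal and have inverses in $\mathcal A$. By (3), a solution $TW_0$ is sparsest exactly when $T\in\mathcal A$ after a row permutation.

Assume Condition 1, and take such a $T$. Column $i$ of $T^{-1}$ is a private direction of $\mathbf Y$ whose support has least element $i$. It lies in no $\mathcal U_r$, so Lemma 1 places it on a coordinate axis. Hence $T$ is diagonal.

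Conversely, suppose the support of $c\in\mathcal U_r$ has least element $i$. Take $U_r=c\xi$ with $\xi$ non-Gaussian, and set the other blocks to zero. Regard $\xi$ as a private noise and $e_iE_i$ as a block. This is permitted because $c$ lies on no coordinate axis. It gives a solution $T$ of $\mathbf Y$ whose inverse is the identity with column $i$ replaced by $c$. This $T$ lies in $\mathcal A$ and is not diagonal, so $TW_0$ is a second sparsest solution. ∎

### A.6 Proof of Lemma 3

A child of a variable screened by $v$ is either screened by $v$ or in $N(v)$. Hence $N(S(v))=R(v)$ and $\sigma(S(v))=|\mathrm{Ch}(v)|$.

If $D$ contains a child of $v$, then (ii) gives strict inequality. Otherwise $\mathrm{Ch}(v)\subseteq\mathrm{Ch}(D)\setminus D$. Equality then means that every edge leaving $D$ ends in $\mathrm{Ch}(v)$, so $D\subseteq S(v)$.

Suppose $v$ screens $l$. The inequality just proved, applied at $l$, gives $\sigma(S(v)\cap S(l))\ge\sigma(S(l))$. By submodularity, $\sigma(S(v)\cup S(l))\le\sigma(S(v))$. Thus $S(l)\subseteq S(v)$, and so $R(l)\subseteq R(v)$.

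Finally, if $v$ is eligible, (iii) gives each variable it screens a child in $S(v)$. Following such children shows that the variable is a proper ancestor of $v$. Latent variables are eligible, so no two vertices screen each other. ∎

### A.7 Proof of Lemma 4

We need a support bound of the kind used in transversal matroid theory (Bondy, 1972) and by Anandkumar et al. (2013).

**Lemma 6.** *In a generic model, $\|Mc\|_0\ge\sigma(\operatorname{supp}c)+1$ for every $c\ne0$.*

*Proof.* Put $D=\operatorname{supp}c$, and let $Z\subseteq N(D)$ be the set of rows in $N(D)$ where $Mc$ vanishes. It suffices to show $|Z|<|D|$.

Otherwise, choose a minimal nonempty $Z_0\subseteq Z$ that has nonzero entries in at most $|Z_0|$ columns of $D$. Call this set of columns $D_0$. Each row of $Z_0$ meets some column, so minimality gives $|D_0|=|Z_0|$ and Hall's condition. Thus $M_{Z_0,D_0}$ is invertible. But it annihilates $c_{D_0}\ne0$. ∎

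**Step 1: comparing mixing matrices.** Let $A$ consist of the observed rows of $M^{-1}$. Its kernel is spanned by the latent columns of $M$. By (i) and Lemmas 3 and 6, every nonzero kernel vector has at least three nonzero entries. So the columns of $A$ are nonzero and pairwise nonparallel.

Let $M'$ and $A'$ be the corresponding matrices of a rival. Merge the noises of parallel columns of $A'$, which preserves non-Gaussianity by Cramér's theorem, and apply Lemma 1 in both directions. The nonzero columns of $A'$ determine the same set of lines as the columns of $A$. Hence $A'=A\Phi$, where $\Phi$ has full row rank and at most one nonzero entry per column.

Put $C=M^{-1}\Phi M'$. It has full row rank, and its observed rows are $A'M'=[\,I\ \ 0\,]$. Its latent-by-latent block therefore has full row rank. Select $|\mathbf L|$ of the rival's latent variables that give a nonzero minor of this block, and label them by $\mathbf L$ so that $C_{ll}\ne0$. For every $v\in\mathbf V$, the column $C_v$ now satisfies $v\in\operatorname{supp}C_v\subseteq\mathbf L\cup\{v\}$. Thus

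$$|\mathrm{Ch}_H(v)|+1\ \ge\ \|\Phi M'_v\|_0=\|MC_v\|_0\ \ge\ \sigma(\operatorname{supp}C_v)+1\ \ge\ |\mathrm{Ch}(v)|+1.$$

Summing over $v$ proves the first claim.

Suppose the edge counts are equal. An unselected latent variable would be childless, so there is none. Then $\Phi$ is a scaled permutation matrix, sending coordinate $v$ to a coordinate $\pi(v)$. All the displayed inequalities are equalities, so $\operatorname{supp}C_v\subseteq S(v)$ by Lemma 3. Consequently

$$\pi(N_H(v))\subseteq R(v).\tag{4}$$

In particular, $\pi$ is an assignment.

**Step 2: $\pi$ is legal.** Fix $v$. Let $D$ consist of $v$ and the vertices reachable from it in $H$ by paths inside $S(v)$. By (4) and Lemma 3,

$$\mathrm{Ch}_H(D)\setminus D\subseteq\mathrm{Ch}_\pi(v).\tag{5}$$

Since $H$ is acyclic, we can add to $M'_v$ a combination of the columns indexed by $D\setminus\{v\}$ that clears the rows $D\setminus\{v\}$. The resulting vector $y$ has at most $1+|\mathrm{Ch}_H(D)\setminus D|$ nonzero entries.

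Write $\Phi y=Mc$. Then $c$ is supported in $S(v)$. Moreover $c_v=C_{vv}\ne0$, because $v\notin S(l)$ for $l<v$. Lemmas 3 and 6 give $\|y\|_0\ge1+|\mathrm{Ch}_\pi(v)|$, so (5) is an equality.

Every edge of $G_\pi$ thus corresponds to a directed path in $H$. Hence $G_\pi$ is a DAG in the class.

**Step 3: equality of the graphs.** By (4), an edge of $H$ absent from $G_\pi$ has the form $v\to l$ with $l<v$. Such a $v$ is eligible. The edge counts agree, so it suffices to exclude these edges.

If $H$ satisfies (ii), they are excluded because (4) gives $\sigma_H(S(v))\le|\mathrm{Ch}(v)|=|\mathrm{Ch}_H(v)|$.

Suppose instead that $G_\pi$ satisfies (iii). For every assignment, Lemma 3 gives

$$l<v\ \Longrightarrow\ \mathrm{Ch}_\pi(l)\subseteq S(v)\cup\mathrm{Ch}_\pi(v).\tag{6}$$

By (iii), each $l<v$ has a $G_\pi$-child in $S(v)$. So $l$ is an ancestor of $v$ in $G_\pi$, and hence in $H$. An edge $v\to l$ would close a cycle. ∎

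### A.8 Proof of Lemma 5

For the induction we need a more general setting. Let $(\mathcal C,\le)$ be a finite poset, with finite sets $R(u)$ such that $u\le w$ implies $R(u)\subseteq R(w)$. An assignment is now any injection $\pi$ on $\mathcal C$ with $\pi(u)\in R(u)$.

Let $\mathcal D_\pi$ have an arc $u\to w$ whenever $u\ne w$ and $\pi(w)\in R(u)$. Deleting the arcs with $w<u$ gives $G_\pi$. Call $\pi$ *acyclic* if $G_\pi$ is. Note that the arcs into $w$ depend only on the value $\pi(w)$.

**Lemma 7.** *If $\pi$ is acyclic, every set $\Gamma$ that induces a strongly connected subgraph of $\mathcal D_\pi$ has a greatest element.*

*Proof.* Let $z$ be a sink of $G_\pi$ restricted to $\Gamma$. If $u\le z$ and $u\to w$ is an arc of $\mathcal D_\pi$ inside $\Gamma$, then $\pi(w)\in R(z)$, which forces $w\le z$. Strong connectivity finishes the proof. ∎

A *shift* changes one value of an assignment. A *swap* exchanges two values.

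**Lemma 8.** *Let $\pi,\pi'$ be acyclic, let $F$ be the set where they differ, and put $Q=\pi(F)\cup\pi'(F)$. They are joined by shifts and swaps through acyclic assignments that agree with $\pi$ outside $F$ and map $F$ into $Q$.*

*Proof.* Induct on $|\mathcal C|+|F|$. The case $F=\emptyset$ is trivial.

*Case 1: $F$ meets two strong components of $\mathcal D_\pi$ or of $\mathcal D_{\pi'}$.* By symmetry, assume the former. There is a set $K$, with no arc of $\mathcal D_\pi$ leaving it, such that $\emptyset\ne F\cap K\ne F$. Let $\pi''$ equal $\pi'$ on $K$ and $\pi$ elsewhere.

For $u\in K$ and $w\notin K$ we have $\pi(w)\notin R(u)$. So $\pi''$ is injective, and no arc of $\mathcal D_{\pi''}$ leaves $K$. A cycle of $G_{\pi''}$ would lie inside $K$ or outside it, and would be a cycle of $G_{\pi'}$ or $G_\pi$. Hence $\pi''$ is acyclic. Apply induction to $(\pi,\pi'')$ and $(\pi'',\pi')$.

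*Case 2: $F$ lies in a strong component $\Gamma$ of $\mathcal D_\pi$ and in a strong component $\Gamma'$ of $\mathcal D_{\pi'}$.* Let $z,z'$ be their greatest elements. Then $Q\subseteq R(z)$.

We first show that $z=z'$. If $z\notin F$, a shortest path from $F$ to $z$ in $\mathcal D_\pi$ is also a path of $\mathcal D_{\pi'}$. In addition, $z$ has arcs to all of $F$ in $\mathcal D_{\pi'}$. Thus $z\in\Gamma'$, which is also true if $z\in F$. So $z\le z'$, and symmetry gives $z=z'$.

Let $\tau$ be any assignment that agrees with $\pi$ outside $F$ and maps $F$ into $Q$. We claim that no cycle of $G_\tau$ passes through $z$. Consider such a cycle, and a vertex $w\notin F\cup\{z\}$ on it.

- Walk backward to the nearest vertex of $F\cup\{z\}$. This shows that $w$ is reachable from that set in both $\mathcal D_\pi$ and $\mathcal D_{\pi'}$.
- Walk forward to the nearest such vertex. This shows that $w$ reaches the set in at least one of the two graphs, since every value in $\tau(F)$ belongs to $\pi(F)$ or $\pi'(F)$.

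Hence $w\in\Gamma\cup\Gamma'$. Every vertex of the cycle is therefore at most $z$. But then the arc leaving $z$ is not in $G_\tau$, which proves the claim.

So $\tau$ is acyclic whenever its restriction to $\mathcal C\setminus\{z\}$ is. Join the restrictions of $\pi$ and $\pi'$ by induction, and restore $z$ as follows.

If $z\notin F$, its value lies outside $Q$ and stays fixed. If $z\in F$, it keeps its current value until a shift assigns that value to some $u$. At that moment, give $z$ the old value of $u$, which lies in $Q\subseteq R(z)$. This turns the shift into a swap. At the end, shift $z$ to $\pi'(z)$ if necessary. ∎

For permutations of $\mathbf V$ no shift is possible, so Lemma 8 proves Lemma 5 in $\mathcal G_1$.

Now work in $\mathcal G_0$, and let $\pi$ be legal. An observed $x$ has no latent child, so

$$l\in\mathbf L\cap R(x)\ \Longrightarrow\ R(l)\subseteq R(x).\tag{7}$$

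Take $y\in\mathrm{Ch}_\pi(x)$. It is observed, and $\pi(y)\in R(x)$. The orbit of $y$ under $\pi$ is a singleton or a cycle of $\mathcal D_{\rm id}$. By Lemma 7 it has a greatest element. Only latent variables can be screened, so this element is $y$ and the rest of the orbit is latent.

Following the orbit from $\pi(y)$ and using (7) gives $y\in R(x)$, so $y\in\mathrm{Ch}(x)$. Equality of out-degrees gives $\mathrm{Ch}_\pi(x)=\mathrm{Ch}(x)$. Equivalently, $\pi$ preserves $R(x)$.

Partition $\mathbf V$ into *cells* according to membership in the sets $R(x)$, $x\in\mathbf X$. We have shown that $\pi$ preserves every cell. For any cell-preserving assignment $\tau$, the observed vertices have the same children in $G_\tau$ as in $G$. Any cycle of $G_\tau$ is then entirely latent, and by (7) it stays in one cell.

Consequently every assignment that equals either $\pi$ or the identity on each cell is legal. Change from the identity to $\pi$ one cell at a time, using Lemma 8. The intermediate assignments are acyclic and preserve cells, so they are legal. ∎

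### A.9 Proof of Theorem 3

We first relate swaps to flips. Assume (i)–(iii). Let $l<v$, let $t$ be the transposition of $l$ and $v$, and suppose $\tau$ and $\tau t$ are assignments.

If $l\in S(u)$, then $R(u)\supseteq R(l)$ contains both $\tau(l)$ and $\tau(v)$. If $l\notin S(u)$, then also $v\notin S(u)$. Hence

$$\mathrm{Ch}_{\tau t}(u)=\begin{cases}\mathrm{Ch}_\tau(u),&l\in S(u),\\ t(\mathrm{Ch}_\tau(u)),&l\notin S(u).\end{cases}\tag{8}$$

**Sufficiency.** We show that $G_\pi\cong G$ for every legal $\pi$, by induction along the sequence in Lemma 5.

Suppose $G_\tau\cong G$. By (6), each $v$ screens all of $S(v)\setminus\{v\}$ in $G_\tau$. Isomorphic graphs have equally many screening pairs, so the sets $S(v)$ computed in $G_\tau$ are the original ones.

The next swap involves two vertices that form a cycle in $\mathcal D_\tau$. By Lemma 7 they are comparable, say $l<v$. Then $l\to v$ is an edge of $G_\tau$. By (8), the next graph is a legal flip of $G_\tau$, and by (iv) it is isomorphic to $G$.

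In particular every legal $G_\pi$ satisfies (iii). Lemma 4 now shows that a rival with at most as many edges has graph $H=G_\pi\cong G$.

**Constructing rivals.** Let $H$ be a DAG on $\mathbf V$ in the class, and let $t$ be a permutation. Suppose each column $C_u$ of a matrix $C$ is supported in $\mathbf L\cup\{u\}$. Suppose also that $MC_u$ is supported in $t(N_H(u))$ and is nonzero at $t(u)$.

Then $MC$ is triangular with nonzero diagonal after permutations, so $C$ is invertible. The variables $\mathbf V'=C^{-1}\mathbf V$ satisfy $MC\mathbf V'=\mathbf E$, and $V_x=C_{xx}V'_x$ for observed $x$. Rescaling gives a rival whose graph is a subgraph of $H$. Therefore $G$ is not identifiable if such an $H\not\cong G$ has at most as many edges.

**Necessity.** We take the four parts in order, each time assuming the earlier ones.

*(i)* If $l$ has a single child, substitute its equation into that child's equation. The merged noise is non-Gaussian by Cramér's theorem, and the number of edges decreases.

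*(ii)* Let $(v,D)$ violate (ii). Shrink $D$ to the vertices reachable from $v$ inside $D$, which does not increase $\sigma(D)$. Use the columns of $M$ indexed by $D\setminus\{v\}$ to clear those rows of $M_v$. The entry at $v$ is unchanged. The construction applies to the DAG $H$ obtained by replacing $\mathrm{Ch}(v)$ with $\mathrm{Ch}(D)\setminus D$.

Expand each edge of $H$ leaving $v$ into a fixed path of $G$ with interior in $D$. This maps the directed paths of $H$ injectively to those of $G$. It misses every one-edge path from $v$ into $D$. So $H$ has fewer directed paths, and $H\not\cong G$.

*(iii)* Suppose $\mathrm{Ch}(l)\subseteq\mathrm{Ch}(v)$. By (ii), $l\notin\mathrm{Ch}(v)$. Also $l$ is not an ancestor of $v$, since otherwise $v$ would lie on a cycle. Subtract a multiple of $M_l$ from $M_v$ to cancel the entry at one child $w$ of $l$. The construction applies to the DAG $H$ obtained by replacing $v\to w$ with $v\to l$. This graph violates (ii) at $D=\{v,l\}$, so $H\not\cong G$.

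*(iv)* For a legal flip at $l\to v$, the transposition $t$ is an assignment, and the flipped graph is $G_t$ by (8).

Each submatrix $M_{t(S(u)),S(u)}$ has a perfect matching. If $t(S(u))=S(u)$, use the diagonal. Otherwise $S(u)$ contains $l$ but not $v$, and we match column $l$ to row $v$ instead. By genericity there is a vector $C_u$ supported in $S(u)$ such that $MC_u$ equals one at $t(u)$ and zero on the rest of $t(S(u))$. Since $MC_u$ is supported in $R(u)$, the construction applies to $H=G_t$. Identifiability forces $G_t\cong G$.

**Complexity.** Parts (i) and (iii) are immediate. Part (ii) requires one submodular minimization for each edge into a latent variable, and each takes polynomial time (Grötschel et al., 1981). Screening sets are found by graph search, and there is at most one flip per edge.

By (iii), distinct latent variables of $G$ have distinct child sets. An isomorphism from a flipped graph to $G$ that fixes $\mathbf X$ is therefore forced, one latent variable at a time, in reverse topological order. Constructing and checking this single candidate decides (iv). ∎

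### A.10 Proofs of Corollaries 1 and 2

In Corollary 2, the edges leaving latent variables form a forest. So in both corollaries, the children of a latent $v$ are forest children or siblings of $v$, and have disjoint forest subtrees.

Let $D$ be as in (ii). Each child of $v$ in $D$ has at least two vertices of $\mathrm{Ch}(D)\setminus D$ strictly below it in the forest. None of these is a child of $v$, so (ii) holds.

If $\mathrm{Ch}(l)\subseteq\mathrm{Ch}(v)$ for distinct latent variables, then $v$ is a sibling of a forest child of $l$. This gives $v\in\mathrm{Ch}(l)\subseteq\mathrm{Ch}(v)$, which is impossible. So (iii) holds.

**Corollary 1.** Suppose $v$ screens $l$. Every forest path from $l$ to a leaf must meet $N(v)$, and $l$ has at least two forest children. Hence $l$ is the forest parent of $v$, and $v$ points to all its siblings. Also $l$ points to none of its own siblings, since such an edge would start a path avoiding $N(v)$.

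The screening pairs $\{l,v\}$ are therefore disjoint, and $l$ is the only parent of $v$. By Lemma 7 applied to orbits, every assignment $\pi$ is a product of transpositions of these pairs. Each transposition redirects the incoming edges of $l$ to $v$, and is a legal flip. If no transposed $l$ has a parent, then $G_\pi=G$.

Otherwise, for some pair, $v$ has a parent $p\ne l$ in $G_\pi$. We claim that $G_\pi$ is then not clustered. By (6), every child of $l$ other than $v$ is a child of $v$. In a clustered graph this forces $v$ to be a forest child of $l$. Then $p$ is a sibling of $v$, hence a child of $l$, and hence a child of $v$. This is a cycle.

Theorem 3 now gives the second statement. For the first, let $G$ have at least as many edges as the other clustered graph $H$. Since $H$ satisfies (ii), Lemma 4 gives $H=G_\pi$ after relabeling. As $H$ is clustered, $G_\pi=G$. ∎

**Corollary 2.** No latent variable screens another, because the forest branches at every latent variable. An observed $x$ screens $l$ exactly when $O(l)\subseteq N(x)$.

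A legal flip at $l\to x$ exists exactly when $x$ and all its observed parents screen $l$. This says that $x$ is $\preceq$-least in $O(l)$. If $l$ is a root, the flip changes nothing. Otherwise it gives $x$ two latent parents, so the result is not isomorphic to $G$. Apply Theorem 3. ∎

## B Related Work

**Sparsity and CICA.** Selecting the sparsest conditionally independent transform is the idea of the CICA paper. Exchanging a latent noise with an observed one appears in Salehkaleybar et al. (2020). For independent latent roots, Yang et al. (2022) establish uniqueness of the structure, and Cai and Hara (2026) recover it from cumulants. Those results rely on a mixing matrix of independent scalar sources. Assumption 1 need not admit one, and Lemma 2 takes its place.

**General confounding.** Wang and Drton (2023) allow nonlinear confounding in bow-free graphs. Tramontano et al. (2024) identify coefficients when the graph is given. Theorem 1 allows an unknown graph in which every edge is confounded, but it requires additive private noise.

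**Relation with Adams et al. (2021).** Besides the bottleneck condition, they require strong non-redundancy: no latent $l$ and $v\ne l$ satisfy $\mathrm{Ch}(l)\subseteq N(v)$. This implies (i) and (iii) and rules out all screening. Theorem 3 thus covers their graphs and determines exactly which others are identifiable without their weights.

**Relation with Dai et al. (2026).** They traverse equivalence classes by edge additions, edge deletions and cycle reversals. Flips are related to those moves and to the swaps of Ardila and Ruiz (2010). Lemma 5 shows that the relevant sparsest DAGs can be connected without creating a cycle or increasing the number of edges. This reduces uniqueness to at most one flip test per edge, with no enumeration of the equivalence class.
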